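# Which Generators Keep Strategic Publishers Stable? The Bayesian Bootstrap in Generative Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In generative search, publishers compete for attribution in a response that is built from their own documents. Dekel, Madmon, Tennenholtz and Kurland showed that this competition is a potential game when attribution is linear and the response is a centroid of all the documents. We ask which other generators have this property. We show that every generator that minimizes a weighted loss over the documents induces a potential game under linear attribution, provided that the weights are drawn uniformly from the simplex, as in the Bayesian bootstrap. The documents, the loss and the prior over responses are essentially arbitrary. We then prove a converse. For a class of losses that includes the squared Euclidean distance, every generator that induces a potential game allocates attribution like a bootstrap average of a gradient field. The converse assumes neither continuity nor anonymity. It implies that no other distribution of weights works, even for a yes/no question. We also construct a stable mechanism that retrieves only $k<n$ documents, and show that a change of generator cannot restore a potential under winner-takes-all attribution or, under mild conditions, softmax attribution.

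## 1 Introduction

A generative search engine reads the documents that publishers supply, writes a response, and cites the documents that the response resembles. A publisher who edits her document to win citations therefore also moves the response against which she is measured.

Dekel et al. (2026) formalized this interaction as the *generative publishers' game*. For tractability, they took the response to be the centroid of the $k$ documents nearest to the question, mixed with a prior. They compared three attribution functions and obtained a potential game, and hence convergent learning dynamics, in one case: linear attribution with all $n$ documents in the centroid.

Real generators are not centroids. They vote, discard outliers and sample from language models. We therefore fix the attribution function and ask: *which generators induce a potential game?*

The known potential comes from expanding squares, so one might expect it to have no nonlinear analogue. We show that it is an instance of a general principle. A generator that optimizes over its documents induces a potential game once it weights them at random, uniformly over the simplex. This randomization is invisible for the centroid, because it averages out.

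We make the following contributions.

- **A stabilization theorem.** Under linear attribution, uniform random weights turn every loss-minimizing generator into one that induces a potential game. From the initial documents, $\varepsilon$-better-response dynamics stop within $1/\varepsilon$ moves (Theorem 3).
- **A characterization.** For bilinear distances, including that of Dekel et al., we determine all deterministic and randomized generators that induce a potential game under linear attribution (Theorem 4).
- **Impossibility results.** No deterministic generator gives argmax attribution a potential when $n\ge3$ (Theorem 1). The same holds for softmax attribution when $n\ge4$, in dimension at least two, under mild regularity (Theorem 2).
- **Design consequences.** The distribution of the weights is forced. Relevance-based retrieval destroys the potential under the original attribution score, but preserves it under a score that accounts for retrieval (Section 6).

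## 2 Related Work

**Stability in Search and Recommendation.** Ben-Porat and Tennenholtz (2018) used potential games to design a stable recommender. Madmon et al. (2025) introduced the linear ranking function and proved that it induces a potential game when documents are compared with a fixed query. The closest work is that of Dekel et al. (2026), described above. Their negative results are examples of games with centroid generators. Ours range over generators, and our positive result contains theirs. Li et al. (2026) find a potential in a related game in which players try to steer an affine aggregate.

**Mechanism Design for Generative Engines.** Xu, Guo and Xiong (2026) and Zhang, Wang and Li (2026) design policies that re-rank or transform documents before a fixed engine reads them. Their goal is to deter manipulation, and they do not classify generators by the dynamics they induce. Xiang et al. (2024) aggregate per-document answers to resist corrupted retrieval, which motivates our interest in voting generators.

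**Random Weights and Simplex Averages.** Uniform weights on the simplex define the Bayesian bootstrap (Rubin 1981), and optimizing under them is the weighted likelihood bootstrap (Newton and Raftery 1994). Lemma 2 below and the subdivision identity for simplex averages are classical (Micchelli 1980). Carlson (1977) studies these averages as solutions of Euler–Poisson equations, which are a differential counterpart of the functional equation behind Theorem 4. Our sufficiency proof uses an envelope argument (Milgrom and Segal 2002) and the familiar link between marginal contributions and potentials (Ui 2000). To our knowledge, the connection between the Bayesian bootstrap and strategic stability is new.

## 3 Preliminaries

**Dynamics and Potentials.** Let $N=\{1,\dots,n\}$ with $n\ge2$. An *$\varepsilon$-better response* is a unilateral move that raises the mover's utility by more than $\varepsilon$. A profile with no such move is an *$\varepsilon$-pure Nash equilibrium* ($\varepsilon$-PNE), and a PNE is a $0$-PNE.

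A game is an (exact) *potential game* if there is a function $\Psi$ such that, for each $i$, the difference $u_i-\Psi$ does not depend on player $i$'s action (Monderer and Shapley 1996). If $\Psi$ is bounded above and $\varepsilon>0$, every sequence of $\varepsilon$-better responses is finite. Being a potential game is unaffected by multiplying all utilities by a positive constant, by adding a common function to them, or by adding to each $u_i$ a function of player $i$'s own action.

**Random Weights.** Let $\Delta_n$ be the probability simplex with vertices $e_1,\dots,e_n$. Throughout, $W$ is uniform on $\Delta_n$, and $W^{-j}$ is uniform on the facet $\{w_j=0\}$. For vectors $x_1,\dots,x_n$ we write $x_w=\sum_jw_jx_j$. The derivative in direction $v$ is denoted by $\partial_v$.

We use two elementary lemmas. Proofs omitted from the main text are in the Appendix.

**Lemma 1.** *Let $v_1,\dots,v_n:\mathcal V^n\to\mathbb R$ satisfy $v_i(x)=v_j(x)$ whenever $x_i=x_j$. The game with these utilities is a potential game if and only if there is a symmetric $h:\mathcal V^{n-1}\to\mathbb R$ with*
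$$v_i(x)-v_j(x)=h(x_{-j})-h(x_{-i})\qquad\text{for all }x,i,j.\tag{1}$$

**Lemma 2.** *Let $f:\Delta_n\to\mathbb R$ be Lipschitz and let $i\ne j$. Then $\partial_{e_i-e_j}f(W)$ exists almost surely, and*
$$\mathbb E\,\partial_{e_i-e_j}f(W)=(n-1)\bigl(\mathbb Ef(W^{-j})-\mathbb Ef(W^{-i})\bigr).$$

## 4 The Model

Each publisher $i\in N$ chooses a document $x_i\in\mathcal V$. A **generator** maps the profile $x$ to a response $Y(x)\in\mathcal Y$, which may be random. We write $y(x)$ when it is deterministic. The user's question $x^*$ is fixed, and the generator may depend on it in any way.

A function $d:\mathcal V\times\mathcal Y\to[0,1]$, called the distance, measures how poorly a document matches a response. Put $D_i(x)=\mathbb E\,d(x_i,Y(x))$. Publisher $i$ has utility
$$u_i(x)=r_i(x)-c_i(x_i),$$
where $r_i$ is her expected attribution. Her cost $c_i\ge0$ vanishes at her initial document $x_0^i$. Costs have no bearing on whether the game is a potential game.

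The **Euclidean model** of Dekel et al. has
$$\mathcal V=\mathcal Y=[0,1]^p,\qquad d(a,y)=\tfrac1p\|a-y\|^2,\qquad c_i=\lambda_i\,d(\cdot,x_0^i).$$
Their generators are
$$y_{\alpha,z}(x)=\frac\alpha k\sum_{j\in S_k}x_j+(1-\alpha)z,\tag{2}$$
where $S_k$ indexes the $k$ documents nearest to $x^*$, $\alpha\in[0,1]$ and $z\in\mathcal V$.

We also use the **yes/no model**, in which $\mathcal V=[0,1]$, $\mathcal Y=\{0,1\}$ and $d(a,y)=|a-y|$. Here a document is a degree of support for the answer "yes".

**Definition 1.** A profile is *unanimous* if all its documents coincide. A map $g$ on profiles is *regular* if it is continuous at every unanimous profile. We write $g^\circ(a)=g(a,\dots,a)$.

Every generator (2) is regular, although it may be discontinuous elsewhere.

## 5 Learning Dynamics under Arbitrary Generators

We take the three attribution functions of Dekel et al. in turn. Sections 5.1 and 5.2 concern deterministic generators in the Euclidean model.

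### 5.1 The Argmax Function

The argmax function divides the attribution equally among the publishers nearest to the response.

**Theorem 1.** *For $n\ge3$ and any $p\ge1$, no generator $y:\mathcal V^n\to\mathcal V$ induces a potential game under argmax attribution.*

The proof uses Ramsey's theorem to show that a potential would force a tie among $n$ distinct collinear documents.

### 5.2 The Softmax Function

The softmax function with inverse temperature $\beta>0$ sets $r_i=e^{-\beta D_i}/\sum_je^{-\beta D_j}$.

**Theorem 2.** *Let $n\ge4$, $p\ge2$ and $\beta>0$. Let $y$ be a regular generator such that $y^\circ$ is differentiable at some interior point of $\mathcal V$. Then $y$ does not induce a potential game under softmax attribution.*

The hypotheses hold for all smooth generators and all generators (2). They also hold for every generator whose response lies in the convex hull of the documents.

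### 5.3 The Linear Function

The linear function with slope $m\in(0,1/n]$ gives expected attribution
$$\hat r_i(x)=\frac1n+\frac m{n-1}\sum_{j\ne i}\bigl(D_j(x)-D_i(x)\bigr).\tag{3}$$

The centroid minimizes the total distance to the documents. This property alone does not give stability.

**Observation 1.** *In the yes/no model with linear attribution, better-response dynamics can cycle under the generator that minimizes $\sum_jd(x_j,y)$.*

The remedy is to randomize the sum. In the next definition and theorem, $\mathcal V$ is any set and $\mathcal Y$ is any compact metric space, for example a finite set of texts. Each publisher may have her own distance $d_i:\mathcal V\times\mathcal Y\to[0,1]$, continuous in the response, and then $D_i=\mathbb E\,d_i(x_i,Y)$. A continuous function $R:\mathcal Y\to\mathbb R$ expresses the platform's prior.

**Definition 2.** Let
$$J_w(x,y)=\sum_jw_jd_j(x_j,y)+R(y).$$
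The **bootstrap generator** draws a fresh $W$ and returns a minimizer of $J_W(x,\cdot)$, with any measurable tie-breaking rule.

Let $M_j(x_{-j})=\mathbb E\min_yJ_{W^{-j}}(x,y)$. This is the expected optimal loss when publisher $j$ is left out.

**Theorem 3.** *Under linear attribution, every bootstrap generator induces a potential game, with potential*
$$\Psi(x)=-m\sum_{j}M_j(x_{-j})-\sum_jc_j(x_j).$$
*For every $\varepsilon>0$, all $\varepsilon$-better-response dynamics reach an $\varepsilon$-PNE. Starting from the initial documents, they take fewer than $1/\varepsilon$ moves. If $\mathcal V$ is a compact metric space and all $d_i$ and $c_i$ are continuous, a PNE exists.*

The platform never computes the quantities $M_j$. It generates one response and compares the documents with it, as before. Three examples show the scope of the theorem.

**Centroids.** In the Euclidean model, take $R=\frac{1-\alpha}\alpha d(\cdot,z)$ with $\alpha>0$. Then $Y=\alpha x_W+(1-\alpha)z$, whose mean is (2) with $k=n$. In this model (3) depends only on the mean response, so we recover the potential-game theorem of Dekel et al.

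**Robust Aggregation.** The unsquared Euclidean distance gives a randomly weighted geometric median. The 0–1 distance gives a randomly weighted plurality vote.

**Language Models.** Let $\pi_0$ be a full-support distribution on a finite set of texts, and let $d$ be any document–text score in $[0,1]$. Take $\mathcal Y$ to be the set of distributions on texts, extend $d$ linearly, and put $R=\gamma\,\mathrm{KL}(\cdot\|\pi_0)$ with $\gamma>0$. The bootstrap generator samples the text $t$ with probability proportional to
$$\pi_0(t)\exp\Bigl(-\tfrac1\gamma\sum_jW_jd(x_j,t)\Bigr).$$

We now turn to the converse.

**Definition 3.** A model is *bilinear* if $\mathcal V\subset\mathbb R^p$ is compact and convex with nonempty interior, and
$$d(a,y)=\phi(a)+\psi(y)-\langle a,\theta(y)\rangle$$
for a bounded measurable $\theta:\mathcal Y\to\mathbb R^p$. The *mean response* of a generator is $g(x)=\mathbb E\,\theta(Y(x))$.

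The Euclidean model is bilinear with $\theta(y)=2y/p$, and the yes/no model with $\theta(y)=2y$. Inner-product scores and Bregman divergences of functions with bounded gradient also have this form.

**Theorem 4.** *In a bilinear model with linear attribution, an arbitrary generator induces a potential game if and only if there is a Lipschitz $F:\mathcal V\to\mathbb R$ such that*
$$\langle x_i-x_j,\,g(x)\rangle=\mathbb E\,\partial_{x_i-x_j}F(x_W)\qquad\text{for all }x,i,j.\tag{4}$$

Attribution depends on the generator only through the left-hand sides of (4). So a single function of one document determines the attribution at every profile. The uniform weights appear although nothing in the hypothesis refers to them. For regular generators the statement is especially simple.

**Corollary 1.** *In the setting of Theorem 4, suppose that $g$ is regular. The generator induces a potential game if and only if $g^\circ$ is the gradient of a $C^1$ function and, for every $x$, the vector*
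$$g(x)-\mathbb E\,g^\circ(x_W)$$
*is orthogonal to all the differences $x_i-x_j$.*

In other words, the generator must treat a divided corpus as it would treat, on average, a unanimous corpus at a uniformly random mixture of the documents.

## 6 Mechanism Design

Attribution is linear throughout this section.

### 6.1 The Choice of Weights

A designer might prefer weights that are closer to $1/n$. A single yes/no question rules this out. Say that a generator *respects consensus* if it answers $1$ whenever all documents exceed $1/2$, and $0$ whenever all are below $1/2$.

**Corollary 2.** *Consider the yes/no model.*

1. *A generator that respects consensus induces a potential game if and only if $\Pr[Y(x)=1]=\Pr[x_W>1/2]$ at every non-unanimous profile.*
2. *Let $\mu$ be any distribution on $\Delta_n$. Minimizing $\sum_jw_jd(x_j,y)$ with $w\sim\mu$ induces a potential game if and only if $\mu$ is uniform.*

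Suppose that one document equals $1$ and all the others equal $0$. In any potential game whose generator respects consensus, the lone dissenter prevails with probability exactly $\Pr[W_1>1/2]=2^{-(n-1)}$. Majority voting is thus excluded, but the influence that must be conceded to one dissenter is exponentially small.

More generally, the randomization costs little at any fixed profile.

**Observation 2.** *Let $\mathcal Y$ be finite, and let $\bar J$ be the objective with equal weights. At every profile, the bootstrap generator satisfies*
$$\mathbb E\,\bar J(x,Y)\le\min_y\bar J(x,y)+\sqrt{\frac{\ln|\mathcal Y|}{2(n+1)}}.$$

### 6.2 Retrieval

Call a generator *grounded* if its response always lies in the convex hull of the documents. Examples are attention-weighted averages, geometric medians, and centroids of retrieved documents.

**Corollary 3.** *Consider the Euclidean model.*

1. *A grounded generator induces a potential game if and only if $\mathbb EY(x)=\frac1n\sum_jx_j$ for all $x$.*
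2. *Suppose that the platform retrieves $k$ documents by any randomized rule and returns their centroid. If the game is a potential game, then at every affinely independent profile each document is retrieved with probability exactly $k/n$.*
3. *If $\alpha>0$ and $k<n$, the generator (2) does not induce a potential game, whatever $p$, $z$, $x^*$ and the tie-breaking rule.*

When $p\ge n-1$, almost every profile is affinely independent. Part 2 then says that the retriever cannot favor relevant documents at all.

The difficulty is that retrieval uses one criterion and attribution another, and Theorem 3 shows how to remove it. Let $\rho(a,y)\in[0,1]$ be any relevance score that is continuous in $y$. It may depend on the question, as in $\rho(a,y)=(1-d(a,x^*))(1-d(a,y))$.

**Corollary 4.** *Fix $1\le k\le n$. Draw $W$, and choose a set $S$ of $k$ publishers and a response $y$ to maximize $\sum_{j\in S}W_j\rho(x_j,y)$. Apply linear attribution to the distances $1-\mathbf 1\{i\in S\}\rho(x_i,y)$. The resulting game is a potential game, with the convergence guarantees of Theorem 3.*

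*Proof.* This is the bootstrap generator whose responses are the pairs $(S,y)$, with $R=0$. ∎

Thus a platform need not generate from every document in order to guarantee stability. With the score above, the response is a weighted centroid of the $k$ retrieved documents.

## 7 Concluding Remarks

Under linear attribution, every loss-minimizing generator can be stabilized by the same randomization. In bilinear models, that randomization is also present, as far as attribution can detect, in every generator that induces a potential game.

Our negative results exclude exact potentials. Apart from Observation 1, they do not themselves exhibit cycles. Theorem 2 does not cover $n=3$, $p=1$ or irregular generators. Theorem 3 requires exact optimization over a response set that does not depend on the documents, so it does not cover token-by-token decoding. Extending it to such decoders, and comparing the equilibrium welfare of different bootstrap generators, are natural next steps.

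## Appendix: Omitted Proofs

### Proof of Lemma 1

If (1) holds, then $v_i(x)+h(x_{-i})$ does not depend on $i$, and it is a potential.

Conversely, let $\Psi$ be a potential and write $v_i=\Psi-h_i(x_{-i})$. Regard $x_{-i}$ as an arrangement of $n-1$ documents and one blank in $n$ slots, with the blank in slot $i$. Together, the $h_i$ define one function $h$ on arrangements.

Fill the blank with a copy of the document in slot $j$. Then $v_i=v_j$, so $h_i(x_{-i})=h_j(x_{-j})$. Hence $h$ is unchanged when the blank is exchanged with any document. These exchanges generate all permutations of the $n$ objects. So $h$ depends only on the multiset of documents, and (1) follows. ∎

### Proof of Lemma 2

In the coordinates $(w_l)_{l\ne j}$, the density of $W$ is $(n-1)!$. Fix $(w_l)_{l\ne i,j}$. Increasing $w_i$ moves $w$ in the direction $e_i-e_j$, from the facet $w_i=0$ to the facet $w_j=0$. On this segment $f$ is absolutely continuous, so its derivative exists almost everywhere and integrates to the difference of the endpoint values. Now integrate over $(w_l)_{l\ne i,j}$. In these coordinates both $W^{-i}$ and $W^{-j}$ have density $(n-2)!$, which gives the factor $n-1$. ∎

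### Proof of Theorem 1

Suppose that there is a potential, and apply Lemma 1 with $v_i=r_i$. The attributions lie in the finite set $\{0,1,\frac12,\dots,\frac1n\}$. By (1), changing one argument of $h$ changes its value by a difference of two such numbers. Any tuple is reached from a fixed tuple by at most $n-1$ changes, so $h$ takes finitely many values.

Color each $(n-1)$-element subset of a line segment in $\mathcal V$ by its $h$-value. By Ramsey's theorem, there are $n$ distinct points of the segment all of whose $(n-1)$-subsets have the same color. At this profile, (1) gives $r_i=1/n$ for every $i$. So all $n$ points are equidistant from $y(x)$. A line meets a sphere in at most two points, a contradiction. ∎

### Proof of Theorem 2

Suppose that there is a potential, and let $h$ be given by Lemma 1 with $v_i=r_i$. Define
$$\chi_x(a)=\frac{e^{-\beta d(a,y(x))}}{\sum_je^{-\beta d(x_j,y(x))}},$$
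so that $r_i(x)=\chi_x(x_i)$. For $x=(a',a,\zeta)$, equation (1) reads
$$h(a',\zeta)-h(a,\zeta)=\chi_x(a')-\chi_x(a).\tag{5}$$
The functions $\chi_x$ are uniformly Lipschitz, so $h$ is Lipschitz. Since $\sum_ir_i=1$, equation (1) shows that $r$ is continuous.

**Step 1: restriction to a line.** Put $F(a)=h(a,\dots,a)$. Changing the $n-1$ arguments one at a time, and using (5) and regularity, we get
$$\nabla F(a)=\frac{2\beta(n-1)}{pn}\bigl(y^\circ(a)-a\bigr).$$
Let $c$ be an interior point at which $y^\circ$ is differentiable. Since $p\ge2$, we can choose $e\perp y^\circ(c)-c$ with $\|e\|^2=p/\beta$.

From now on all documents lie on the line $c+te$, near $c$, and we identify them with the parameter $t$. On this line, $F'(0)=0$ and $F'$ is differentiable at $0$. After subtracting a constant from $h$,
$$F(t)=\kappa t^2+o(t^2)$$
for some real $\kappa$. By the choice of $\|e\|$, the function $\log\chi_x(t)+t^2$ is affine in $t$. By regularity, $\chi_x'(t)\to0$ as $(x,t)\to0$.

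At a non-unanimous profile, the attributions of two distinct documents determine this affine function. Hence $\chi_x$, restricted to the line, varies continuously with $x$ there. By (5), $h$ is $C^1$ at nonconstant tuples on the line, with $\partial_1h(a,\zeta)=\chi'_{(a,a,\zeta)}(a)$.

**Step 2: a compatibility condition.** Put $q=n-2\ge2$. For $a>b$, let $\tau=a-b$ and $\sigma=\tau^2$, and define
$$G=h(a,\dots,a,b),\quad H=h(a,\dots,a,b,b),\quad\delta_1=F(a)-G,\quad\delta_2=G-H.$$
For $l=1,2$, consider a profile with $l$ copies of $b$ and $n-l$ copies of $a$. Let $P_l/n$ be the attribution of a copy of $a$, and $Q_l/n$ that of a copy of $b$. By (1) and $\sum_ir_i=1$,
$$P_1=1+\delta_1,\quad Q_1=1-(q+1)\delta_1,\quad P_2=1+2\delta_2,\quad Q_2=1-q\delta_2.$$
Set $L_l=\log(P_l/Q_l)$, $U_l=L_l-\sigma$ and $V_l=L_l+\sigma$. At this profile, the quadratic $\log\chi_x$ has slope $U_l/\tau$ at $a$ and slope $V_l/\tau$ at $b$. So the partial derivatives of $G$ and $H$ satisfy
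$$n\tau G_a=qP_1U_1,\qquad n\tau G_b=Q_2V_2,\qquad n\tau H_a=(q-1)P_2U_2.\tag{6}$$
The right-hand sides are $C^1$, so $G$ is $C^2$ for $a>b$. Differentiating, and using (6) and $dL_l/d\delta_l=n/(P_lQ_l)$, we obtain
$$\begin{aligned}
n\tau^2\partial_bG_a&=q\Bigl[P_1V_1-\Bigl(\frac{U_1}n+\frac1{Q_1}\Bigr)Q_2V_2\Bigr],\\
n\tau^2\partial_aG_b&=-Q_2U_2+\Bigl(\frac1{P_2}-\frac{qV_2}n\Bigr)\bigl(qP_1U_1-(q-1)P_2U_2\bigr).
\end{aligned}$$
The mixed derivatives agree. Subtracting and dividing by $q$ gives
$$C_0+\sigma C_1+\sigma^2C_2=0,\tag{7}$$
where
$$\begin{aligned}
C_0&=P_1L_1\Bigl(1-\frac1{P_2}\Bigr)+L_2\Bigl(1-\delta_2-\frac{Q_2}{Q_1}\Bigr)+\frac{L_2}n\bigl[(qP_1-Q_2)L_1-(q-1)P_2L_2\bigr],\\
C_1&=\delta_1+\delta_2+\frac{P_1}{P_2}-\frac{Q_2}{Q_1}+\frac{qP_1-Q_2}n(L_1-L_2),\\
C_2&=\frac{(q-2)\delta_2-q\delta_1}n.
\end{aligned}$$
Write $O_j$ for $O((|\delta_1|+|\delta_2|)^j)$. We have
$$\begin{aligned}
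L_1&=n\bigl(\delta_1+\tfrac q2\delta_1^2\bigr)+O_3,\qquad L_2=n\bigl(\delta_2+\tfrac{q-2}2\delta_2^2\bigr)+O_3,\\
1/P_2&=1-2\delta_2+4\delta_2^2+O_3,\\
Q_2/Q_1&=1+(q+1)\delta_1-q\delta_2+(q+1)^2\delta_1^2-q(q+1)\delta_1\delta_2+O_3.
\end{aligned}$$
On substitution, the quadratic terms of $C_0$ and the linear terms of $C_1$ cancel. With $\eta=\delta_1-\delta_2$, what remains is
$$\begin{aligned}
C_0&=-\tfrac{n^2(q-1)}2\,\delta_2\eta^2+O_4,\\
C_1&=-\tfrac n2\,\eta\bigl(4\delta_2+(q+1)\eta\bigr)+O_3,\\
C_2&=-\tfrac1n(2\delta_2+q\eta).
\end{aligned}\tag{8}$$

**Step 3: asymptotics.** Let $(a,b)\to0$. Since $\chi'_x\to0$, equation (5) gives $\delta_1,\delta_2=o(\tau)$. So (6) becomes
$$\begin{aligned}
\partial_a(\tau^qG)&=q\tau^{q-1}\bigl(F(a)-\tau^2/n+o(\tau^2)\bigr),\\
\partial_a(\tau^{q-1}H)&=(q-1)\tau^{q-2}\bigl(G-\tau^2/n+o(\tau^2)\bigr).
\end{aligned}$$
Integrate from $a=b$, using $F(a)=\kappa(b+\tau)^2+o(a^2)$. Up to errors $o(a^2+b^2)$,
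$$G=\kappa b^2+\frac{2q}{q+1}\kappa b\tau+A\tau^2,\qquad H=\kappa b^2+\frac{2(q-1)}{q+1}\kappa b\tau+B\tau^2,$$
where $A=\frac qn(\kappa-\frac1n)$ and $B=\frac{q-1}{q+1}(A-\frac1n)$.

Fix $\xi\in\mathbb R$, put $b=\xi\tau$, and let $\tau\downarrow0$. Then
$$\frac{n\delta_2}\sigma\to s:=\frac{2n\kappa\xi}{q+1}+n(A-B),\qquad\frac{n\eta}\sigma\to\omega:=n(\kappa-2A+B).$$
Multiplying (7) by $-n/\sigma^3$ and using (8), we get in the limit
$$s\Bigl[\frac{q-1}2\omega^2+2\omega+\frac2n\Bigr]+\omega\Bigl[\frac{q+1}2\omega+\frac qn\Bigr]=0.\tag{9}$$

**Step 4: the contradiction.** If $\kappa=0$, then $s=(q-2)/n\ge0$ and $\omega=2/n$. The left-hand side of (9) is then positive.

If $\kappa\ne0$, then $s$ ranges over $\mathbb R$ as $\xi$ varies, while $\omega$ stays fixed. So the first bracket and the second summand of (9) both vanish. The former excludes $\omega=0$, and the latter then gives $\omega=-\frac{2q}{n(q+1)}$. At this value the first bracket equals
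$$\frac{2(q-1)}{n(q+1)}\Bigl(\frac{q^2}{n(q+1)}-1\Bigr)<0,$$
a contradiction. ∎

### Proof of Observation 1

Take $n=2$, $m=\frac12$, initial documents $0.75$ and $0.25$, and costs $c_i(a)=10(a-x_0^i)^2$. The response is $1$ when $x_1+x_2>1$, and then $\hat r_1=\frac12+\frac12(x_1-x_2)$. It is $0$ when $x_1+x_2<1$, and then $\hat r_1=\frac12-\frac12(x_1-x_2)$. Consider the cycle
$$(0.75,0.2)\to(0.85,0.2)\to(0.85,0.1)\to(0.75,0.1)\to(0.75,0.2).$$
The values of $\hat r_1$ at the four profiles are $0.225$, $0.825$, $0.125$ and $0.175$. Net of costs, the successive movers gain $0.5$, $0.5$, $0.15$ and $0.15$. ∎

### Proof of Theorem 3

Fix $x$ and let $f(w)=\min_yJ_w(x,y)$. This function is Lipschitz, because the distances are bounded. Let $w$ be in the relative interior of $\Delta_n$, and let $y$ be any minimizer at $w$. For small $t$ of either sign,
$$f\bigl(w+t(e_i-e_j)\bigr)\le f(w)+t\bigl(d_i(x_i,y)-d_j(x_j,y)\bigr).$$
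Hence $\partial_{e_i-e_j}f(w)=d_i(x_i,y)-d_j(x_j,y)$ wherever the derivative exists. Lemma 2 gives
$$D_i-D_j=(n-1)(M_j-M_i).$$
Substituting in (3),
$$\hat r_i(x)=\frac1n+mn\,M_i(x_{-i})-m\sum_jM_j(x_{-j}).$$
So $u_i-\Psi$ does not depend on $x_i$.

Each $M_j$ lies in $[\min R,\min R+1]$. Therefore $\Psi\le-mn\min R$ everywhere, which proves convergence. At the initial documents, $\Psi$ is within $mn\le1$ of this bound, and each move raises it by more than $\varepsilon$. Under the last hypothesis of the theorem, $\Psi$ is continuous on a compact space, and any maximizer is a PNE. ∎

### Proof of Theorem 4

Put $v_i(x)=\langle x_i,g(x)\rangle$. By (3), $\hat r_i$ equals $\frac{mn}{n-1}(v_i-\phi(x_i))$ plus a function common to all publishers. By Lemma 1, the game is therefore a potential game if and only if some symmetric $h$ satisfies
$$\langle x_i-x_j,g(x)\rangle=h(x_{-j})-h(x_{-i})\qquad\text{for all }x,i,j.\tag{10}$$

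For a Lipschitz $F$ and a tuple $\zeta\in\mathcal V^{n-1}$, let $F[\zeta]$ be the mean of $F(\sum_lw_l\zeta_l)$ over uniform $w\in\Delta_{n-1}$. This is symmetric and continuous in $\zeta$. Lemma 2, applied to $w\mapsto F(x_w)$, shows that (4) is exactly (10) with $h=(n-1)F[\cdot]$. This proves sufficiency. For necessity, we show that every symmetric $h$ satisfying (10) has this form.

**Step 1: continuity.** Since $g$ is bounded, (10) shows that $h$ is Lipschitz in each argument, with constant $\sup\|g\|$. Hence
$$F(a):=\frac{h(a,\dots,a)}{n-1}$$
is Lipschitz. The function $E=h-(n-1)F[\cdot]$ is continuous and symmetric, and it vanishes on constant tuples. We must show that $E=0$. For $n=2$ every tuple is constant, so assume $n\ge3$.

**Step 2: a bisection identity.** Take $a,b\in\mathcal V$, their midpoint $c$, and $\zeta\in\mathcal V^{n-3}$. At $x=(a,b,c,\zeta)$, equation (10) gives
$$h(b,c,\zeta)+\langle a,g(x)\rangle=h(a,c,\zeta)+\langle b,g(x)\rangle=h(a,b,\zeta)+\langle c,g(x)\rangle.$$
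Averaging the first two expressions and comparing with the third eliminates the generator:
$$h(a,b,\zeta)=\tfrac12h(a,c,\zeta)+\tfrac12h(c,b,\zeta).\tag{11}$$
The function $F[\cdot]$ also satisfies (11). Indeed, the hyperplane $w_1=w_2$ cuts $\Delta_{n-1}$ into two simplices of equal volume, obtained by replacing $e_2$ or $e_1$ with $(e_1+e_2)/2$. So $E$ satisfies (11).

**Step 3: a maximum principle.** The maximizers of $E$ form a nonempty compact set. Choose one for which the sum of the squared norms of the entries is smallest.

Suppose that it has two distinct entries $a$ and $b$. By (11), both tuples obtained by bisection are also maximizers. The average of their sums of squared norms is smaller than the original sum by $\|a-b\|^2/4$, a contradiction.

So the chosen tuple is constant, and $\max E=0$. The same argument applies to $-E$, and hence $E=0$. ∎

### Proof of Corollary 1

Sufficiency follows from Theorem 4 with $\nabla F=g^\circ$.

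For necessity, take $h$ and $F$ from the preceding proof. Let $x^{(l)}$ be a profile with $l$ copies of $b$ and $n-l$ copies of $a$. Summing (10) over these profiles gives
$$F(b)-F(a)=\frac1{n-1}\sum_{l=1}^{n-1}\langle b-a,\,g(x^{(l)})\rangle.\tag{12}$$
This identity does not use regularity. If $g$ is regular, letting $b\to a$ shows that $\nabla F=g^\circ$, which is continuous. Equation (4) is then the stated orthogonality. ∎

### Proof of Corollary 2

Here $g(x)=2\Pr[Y(x)=1]$. Suppose that the generator respects consensus and induces a potential game. By (12), $F$ has slope $0$ below $1/2$ and slope $2$ above it. At a non-unanimous profile, $x_W$ has no atoms. So (4), for a pair with $x_i\ne x_j$, gives $g(x)=2\Pr[x_W>1/2]$. Conversely, this formula implies (4) with $F(a)=2\max\{a-\frac12,0\}$. This proves part 1.

In part 2, sufficiency is Theorem 3. For necessity, the $\mu$-weighted generator answers $1$ if $x_w>1/2$ and $0$ if $x_w<1/2$, so it respects consensus. Fix a nonconstant $v\in\mathbb R^n$ and $t\in\mathbb R$. Apply part 1 to the profile $x_j=\frac12+\delta(v_j-t)$, with $\delta>0$ small. This gives
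$$\mu\{\langle v,w\rangle>t\}\le\Pr[\langle v,W\rangle>t]\le\mu\{\langle v,w\rangle\ge t\}.$$
The outer terms agree for all but countably many $t$. So $\langle v,w\rangle$ and $\langle v,W\rangle$ have the same distribution. This also holds for constant $v$. By the Cramér–Wold theorem, $\mu$ is the distribution of $W$. ∎

### Proof of Observation 2

Let $Z_y=\bar J(x,y)-J_W(x,y)=\sum_j(\frac1n-W_j)d_j(x_j,y)$. Since $\mathbb EJ_W(x,Y)\le\min_y\bar J(x,y)$, it suffices to bound $\mathbb E\max_yZ_y$.

For $s>0$, the quantity $\mathbb Ee^{sZ_y}$ is a convex function of the vector of distances, which lies in $[0,1]^n$. It is therefore largest at a vertex of this cube. There $-Z_y$ is either zero or a centered $\mathrm{Beta}(t,n-t)$ variable.

Marchal and Arbel (2017) prove that $B\sim\mathrm{Beta}(a,b)$ satisfies $\mathbb Ee^{s(B-\mathbb EB)}\le e^{s^2/(8(a+b+1))}$ for all real $s$. By Jensen's inequality,
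$$\mathbb E\max_yZ_y\le\frac1s\ln\sum_y\mathbb Ee^{sZ_y}\le\frac{\ln|\mathcal Y|}s+\frac s{8(n+1)}.$$
Optimizing over $s$ completes the proof. ∎

### Proof of Corollary 3

Since $g=\frac2p\mathbb EY$, we may apply Corollary 1 to $\mathbb EY$. Write $\bar x=\frac1n\sum_jx_j=\mathbb Ex_W$.

For a grounded generator, $\mathbb EY$ is regular and equals $a$ at $(a,\dots,a)$. The identity map is a gradient. So the game is a potential game if and only if $\mathbb EY(x)-\bar x$ is always orthogonal to the differences $x_i-x_j$. This vector lies in their span, so it is orthogonal to them exactly when it is zero. This proves part 1.

In part 2, the retrieved set $S$ satisfies $\sum_j\frac1k\Pr[j\in S]\,x_j=\bar x$. Barycentric coordinates with respect to affinely independent points are unique, so $\Pr[j\in S]=k/n$.

For part 3, Corollary 1 would require $\alpha(\frac1k\sum_{j\in S_k}x_j-\bar x)$ to be orthogonal to the differences. Take $k$ copies of a document $a$ and $n-k$ copies of a document $b$ that is strictly farther from $x^*$. The vector equals $\alpha\frac{n-k}n(a-b)$, which is not orthogonal to $a-b$. ∎
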